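# Sampling Thresholds for the Recovery of Every Low Tensor-Train Rank Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many uniformly random entries are needed to recover a tensor of given tensor-train (TT) rank, over any field and with no genericity or incoherence assumption. Every tensor has a *linear threshold*, the sampling rate at which each core is determined when the other cores are known. This rate is necessary for finite completability. We show that a decoder depending only on the rank and the sampling rate recovers every tensor at nearly its own linear threshold. The loss is an absolute constant for matrices and three-way tensors of any rank. It is $O(d\log(dr))$ for order $d$ and rank $r$, whatever the dimension $n$. It is $1+o(1)$ for fixed order and rank when the entries have $n^{o(1)}$ bits. If $\log(dn)\ll r\ll n$, every tensor in general position is recovered from $1+o(1)$ times as many entries as it has degrees of freedom. In contrast, rank minimization can miss the linear threshold by a polynomial factor. The proofs show that independent entries carry at least as much information as adaptively sampled crosses. The results are information-theoretic.

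## I. Introduction

Guarantees for exact completion are mostly of two kinds. The first assumes incoherence. An $n\times n$ matrix of rank $r$ and coherence $\mu$ needs order $\mu rn\log n$ entries in the worst case [2], and this number is now known to suffice [3], [4]. A different regularity assumption is used in [5]. For incoherent $d$-way tensors, the exact TT completion algorithm of [6] uses about $n^{d/2}$ entries, while approximate recovery is possible from a number linear in $n$ [7].

The second kind assumes that the data are generic and asks whether the completions are finite in number or unique [8], [9]. Ashraphijuo and Wang [1] posed this question for the TT rank and gave a bound of order $n^2(r+\log n)$. For generic tensors of fixed order and CP rank, Hamaguchi and Tanigawa [10] obtained the sharp value $(1+o(1))n\log n$.

Neither approach gives the sample complexity of a prescribed tensor. Rescaling slices can ruin incoherence without changing which patterns determine the tensor. Genericity excludes structured data and has no meaning over a fixed finite field. We therefore consider three problems.

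**Problem (i):** For an arbitrary tensor, find the sampling rate at which it can be recovered.

A necessary condition is that each core be determined when all the others are given, which is a question of linear algebra. Theorem 1 shows that the full nonlinear problem costs only a constant factor more when $d\le3$, and a factor $O(d\log(dr))$ more in general. A factor of order $d$ is unavoidable.

**Problem (ii):** Find the leading constant.

For fixed order and rank and entries of $n^{o(1)}$ bits, Theorem 2 gives the threshold $(\ln n)/w$, where $w$ is a minimum distance attached to the tensor. For growing rank, Theorem 3 shows that the dimension of the TT manifold is asymptotically enough for every tensor in general position, over any field.

**Problem (iii):** Decide whether unique completability marks the limit of recovery.

It does not. Proposition 1 gives a three-way tensor that the decoder of Theorem 1 recovers from $O(n^2\log n)$ entries, although completions of strictly smaller rank exist up to order $n^{5/2}$ entries.

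Our method starts from the fact that a tensor is easy to recover from suitable blocks of entries, as in TT-cross interpolation [11] and adaptive column sampling [12], [13]. A standard inequality for submodular functions [14] lets us scatter such blocks into independent entries without losing entropy. A peeling argument, in the spirit of the one-inclusion graph [15], turns the resulting average guarantee into one for every tensor. Bézout's inequality removes the dependence on the field.

Section II gives the definitions and treats Problem (iii). Section III contains the deterministic tools. Sections IV and V treat Problems (i) and (ii). Section VI evaluates the bounds on an example, and Section VII lists what remains open.

## II. Background

### A. Preliminaries and Notations

Let $\mathbb F$ be a field, let $n,d\ge2$, and let $T\in\mathbb F^{[n]^d}$ be nonzero. The unfolding $T_{(i)}$ has rows indexed by $[n]^i$ and columns by $[n]^{d-i}$. Write $L_i$, $R_i$ and $r_i$ for its column space, row space and rank. Set $L_0=R_d=\mathbb F$ and $r_0=r_d=1$. The TT rank is $(r_1,\dots,r_{d-1})$. It is given to the decoder, and all tensors in a class share it.

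Over any field, the tensors of at most this TT rank are exactly the products
$$T(x)=G_1(x_1)\cdots G_d(x_d),\qquad G_i(x_i)\in\mathbb F^{r_{i-1}\times r_i}.\tag{1}$$
Put $r=\max r_i$ and $D=n\sum_i r_{i-1}r_i\le dnr^2$. The TT manifold has dimension $D-\sum_{i<d}r_i^2$, where the sum starts at $i=1$ [16]. We have $L_i\subseteq L_{i-1}\otimes\mathbb F^n$ and $R_{i-1}\subseteq\mathbb F^n\otimes R_i$.

A mode-$i$ *slice* is obtained by fixing $x_i$. A mode-$i$ *fiber* is obtained by fixing all other indices, which form its *position* in $[n]^{d-1}$. Define
$$S_i=L_{i-1}\otimes R_i,\qquad W_i=L_{i-1}\otimes\mathbb F^n\otimes R_i .$$
Then $W_i$ consists of the tensors obtained by changing the core $G_i$. Equivalently, all their mode-$i$ slices lie in $S_i$. Let $E_i\subseteq\mathbb F^n$ be the span of the mode-$i$ fibers of $T$. It is spanned by the $r_{i-1}r_i$ entries of $G_i$, viewed as functions of $x_i$.

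For a space $K$ of vectors and a set $A$ of coordinates, $K_A$ is the subspace vanishing on $A$. We say that $A$ *fixes* $K$ if $K_A=0$. For a tensor, $T_A$ denotes its entries on $A$. A *completion* is a tensor of the form (1) that agrees with the sampled entries.

A sample $\Omega_\lambda$ of *intensity* $\lambda$ contains each coordinate independently with probability $1-e^{-\lambda}$. Its expected size is at most $\lambda n^d$, and intensities add under independent unions. Entropies and $\log$ are in base 2. When $\Omega$ is random, conditioning on $T_\Omega$ includes conditioning on $\Omega$.

### B. Problem Statement and A Motivating Example

**Definition 1.** The *linear threshold* $\lambda^*(T)$ is the least $\lambda$ such that, for each $i$, $\Omega_\lambda$ fixes $W_i$ with probability at least $1/2$.

Let $q_i(\lambda)$ be the probability that a sample of $[n]^{d-1}$ fails to fix $S_i$. The $n$ slices are sampled independently, so $(1-q_i(\lambda^*))^n\ge1/2$. Hence
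$$q_i(t\lambda^*)\le q_i(\lambda^*)^t\le n^{-t},\qquad t=1,2,\dots\tag{2}$$

Our first lemma shows that this threshold is an obstruction for every method.

**Lemma 1.** Let $\lambda<\lambda^*(T)$. With probability more than $1/2$, the completions of $T_{\Omega_\lambda}$ contain a line. Moreover, every decoder errs with probability more than $1/4$ on some $X$ that differs from $T$ in at most one core. If $\mathbb F$ is infinite, $X$ can be chosen with the same TT rank and with $\lambda^*(X)\le\lambda^*(T)$.

*Proof.* Choose $i$ such that $W_i$ is not fixed with probability more than $1/2$. For each $\Omega$ that does not fix it, choose $0\ne z_\Omega\in(W_i)_\Omega$. Then $T+\mathbb Fz_\Omega$ is a line of completions.

The $z_\Omega$ generate a finitely generated abelian group. For any $\delta>0$, this group has a finite nonempty subset $\Phi$ with $|(\Phi+z_\Omega)\setminus\Phi|\le\delta|\Phi|$ for all these $\Omega$. The tensors $X$ and $X+z_\Omega$ give the same data. So on each such $\Omega$, the average success probability over any translate of $\Phi$ in $W_i$ is at most $(1+\delta)/2$. Take $\delta$ small.

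Finally, the minors of the unfoldings, and of the generator matrices of the $S_j$ given by (1), are polynomials in $G_i$. Those that are nonzero at $T$ stay nonzero on a nonempty Zariski open set. On this set the TT rank is unchanged and the threshold is at most $\lambda^*(T)$. Over an infinite field, the set contains a translate of $\Phi$. ∎

Our decoders return the first consistent tensor in a fixed order.

**Definition 2.** A class $\mathcal C$ is *$\epsilon$-recoverable at intensity $\lambda$* if it has a linear order with the following property. Every $T\in\mathcal C$, with probability at least $1-\epsilon$, precedes all other members of $\mathcal C$ that agree with it on $\Omega_\lambda$.

Let $\mathcal C(\lambda)$ be the class of all tensors of the given TT rank with $\lambda^*(T)\le\lambda$. We want to recover $\mathcal C(\lambda)$ at an intensity close to $\lambda$. The next example shows that rank minimization cannot do this.

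**Proposition 1.** Let $n=4\ell^2$ and $|\mathbb F|\ge n$. There is a three-way tensor $T$ of TT rank $(4\ell,4\ell)$ with $\lambda^*(T)=O(\log n/n)$ such that, at intensity $1/(2\sqrt n)$, a completion of TT rank at most $(3\ell,3\ell)$ exists with probability $1-o(1)$.

*Proof.* Divide $[n]$ into $4\ell$ groups of size $\ell$, and let $c_i$ be the group of $x_i$. Put $T(x)=1$ if either $c_1=1$ and $c_2=c_3$, or $c_3=1$ and $c_1=c_2$. Put $T(x)=0$ otherwise. Both unfoldings have rank $4\ell$. Every vector in every $S_i$ is constant on each of the $16\ell^2$ products of two groups. Thus $q_i(\lambda)\le16\ell^2e^{-\lambda\ell^2}$, which bounds $\lambda^*$.

Write $T=T'+T''$, with $T'$ supported on $c_1=1$ and $T''$ on $c_3=1$. At the stated intensity a fiber has at most $\ell$ samples on average. By the Chernoff bound, all fibers have at most $2\ell$ samples with probability $1-o(1)$.

Identify $[n]$ with a subset of $\mathbb F$. Replace each mode-3 fiber of $T'$ with $c_1=1$ by a polynomial of degree less than $2\ell$ that interpolates it on the sample. The result has TT rank at most $(\ell,2\ell)$. Treating the mode-1 fibers of $T''$ with $c_3=1$ in the same way gives TT rank at most $(2\ell,\ell)$. The sum is the required completion. ∎

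## III. Deterministic Conditions for Isolated Completions

This section bounds the number of isolated completions and describes blocks of entries that determine a tensor.

### A. Geometry of the Set of Completions

Let $W=W_1+\dots+W_d$, so that $\dim W\le D$. Let $W^{(i)}$ consist of those $z\in W$ for which the columns of $z_{(i)}$ lie in $L_i$. Set $W^{(0)}=W$ and $W^{(d)}=0$.

**Definition 3.** A set $A$ *isolates* $T$ if it fixes $W$. A *list* is a set of tensors that agree on some set $A$ and are all isolated by $A$.

**Lemma 2.** We have
$$W=\bigcap_{i=1}^{d-1}\left(L_i\otimes\mathbb F^{[n]^{d-i}}+\mathbb F^{[n]^i}\otimes R_i\right).\tag{3}$$
A list has at most $d^D$ members. At most $d^{dr^4}$ of them have any prescribed spaces $E_1,\dots,E_d$.

*Proof.* Each $W_j$ lies in the intersection. Conversely, suppose that $z$ lies in the intersection and that the columns of $z_{(i-1)}$ lie in $L_{i-1}$. Apply a projection onto $L_{i-1}\otimes\mathbb F^n$ to the columns in the $i$-th decomposition in (3). This shows that, after subtracting an element of $W_i$, the columns of $z_{(i)}$ lie in $L_i$. Doing so for $i=1,\dots,d-1$ leaves an element of $W_d$.

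The $i$-th space in (3) is cut out by the differentials at $T$ of the $(r_i+1)$-minors of the $i$-th unfolding. So if $A$ isolates $T$, the variety of completions over $\overline{\mathbb F}$ has zero tangent space at $T$. Hence $T$ is an isolated point of it.

By Bézout's inequality [17, Proposition 2.3], any family of polynomials of degree at most $d$ in $D$ variables has a zero set with at most $d^D$ irreducible components. Apply this to the equations (1) for $x\in A$. If the image of a component contains an isolated completion, then that image is a single point. This gives the first bound. When the $E_i$ are prescribed, the cores can be written with at most $dr^4$ variables, which gives the second. ∎

### B. Fibers and Crosses

The next two lemmas describe what is learned from a set of fibers and from a set of partial columns.

**Lemma 3.** Suppose that the positions of some mode-$i$ fibers fix $S_i$. Then these fibers of $T$ span $E_i$, and every $z\in W$ vanishing on them has all its mode-$i$ fibers in $E_i$. Also,
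$$\dim\big(W\cap(E_1\otimes\dots\otimes E_d)\big)\le dr^4.$$

*Proof.* The contraction of $T$ in mode $i$ with a functional $\varphi$ lies in $S_i$. If $\varphi$ annihilates the chosen fibers, this contraction is zero, so $\varphi$ annihilates $E_i$. This proves the first claim.

If $\varphi$ annihilates $E_i$, it annihilates $W_j$ for $j\ne i$. Its contraction with $z$ therefore lies in $S_i$, and is zero. This proves the second claim.

For the last claim, project onto $E_i$ in each mode $i$. This fixes the intersection and maps $W_j$ into $L_{j-1}\otimes E_j\otimes R_j$, which has dimension at most $r^4$. ∎

**Lemma 4.** Let $B\subseteq[n]^{d-i}$ fix $R_i$. For each $y\in B$, let $A_y\subseteq[n]^{i-1}$ fix $L_{i-1}$. Put $Q=\bigcup_{y\in B}A_y\times[n]\times\{y\}$. Then $L_{i-1}$ and $T_Q$ determine $L_i$, or $T$ itself if $i=d$. Every $z\in W^{(i-1)}$ vanishing on $Q$ lies in $W^{(i)}$.

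*Proof.* The columns of $T_{(i)}$ and $z_{(i)}$ lie in $L_{i-1}\otimes\mathbb F^n$. Hence those indexed by $B$ are determined for $T$ and vanish for $z$. If $i=d$, there is only one column and we are done. Otherwise, these columns of $T_{(i)}$ span $L_i$. By (3), $z_{(i)}$ has its rows in $R_i$ once its columns are reduced modulo $L_i$. These rows vanish on $B$, so they are zero. ∎

### C. Strength of a Subspace

The *strength* of a nonzero space $U$ of vectors is
$$k(U)=\min_{0\ne Z\subseteq U}\frac{|\operatorname{supp}Z|}{\dim Z}.$$
We use three facts.

- **Fact 1:** There is a random set that always fixes $U$ and contains each coordinate with probability at most $1/k(U)$. Edmonds' theorem [18] states that a matroid has $m$ disjoint bases if and only if deleting any $s$ elements lowers its rank by at most $s/m$. Repeat each coordinate $a$ times, where $ak(U)$ is an integer, and choose one of $ak(U)$ disjoint bases uniformly.
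- **Fact 2:** A sample of intensity $\lambda$ fails to fix $U$ with probability at most $e^{-\lambda k(U)}\dim U$. Indeed, as $\lambda$ grows, $\dim U_{\Omega_\lambda}$ drops at rate $|\operatorname{supp}U_{\Omega_\lambda}|\ge k(U)\dim U_{\Omega_\lambda}$.
- **Fact 3:** If all nonzero vectors of $U$ have at least $w$ nonzero coordinates, this probability is also at most $\Pr(\operatorname{Poisson}(\lambda w)<\dim U)$. Indeed, the same rate is at least $w$ until $U$ is fixed.

Put $k(T)=\min_i k(L_{i-1})k(R_i)$. Let $w(T)$ be the smallest support size of a nonzero vector in any $S_i$.

**Lemma 5.** We have $k(T)\ge w(T)/r^2$ and
$$\max\left\{\frac1{2k(T)},\frac{\ln n}{w(T)}\right\}\le\lambda^*(T)\le\frac{\ln(2nr^2)}{k(T)}.$$

*Proof.* Choose $i$, $Z\subseteq L_{i-1}$ and $Z'\subseteq R_i$ attaining $k(T)$. The space $Z\otimes Z'\subseteq S_i$ has some dimension $s\le r^2$ and support size $sk(T)\ge w(T)$. Fixing it requires $s$ samples in its support, so Markov's inequality and (2) give $\lambda^*k(T)\ge1/2$. Also $e^{-\lambda^*w(T)}\le\max_jq_j(\lambda^*)\le1/n$.

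For any $j$, the product of independent sets from Fact 1 fixes $S_j$ and has inclusion probabilities at most $1/k(T)$. It meets the support of each $s$-dimensional subspace in at least $s$ points. Hence $k(S_j)\ge k(T)$, and Fact 2 gives the upper bound. ∎

## IV. Probabilistic Conditions for Recoverability

### A. From Blocks to Independent Entries

**Definition 4.** A *block procedure* runs for a bounded number of rounds. In each round it assigns weights $\lambda_Q\ge0$ to sets $Q\subseteq[n]^d$, depending on what it has seen. Each block $Q$, together with $T_Q$, is then revealed independently with probability $1-e^{-\lambda_Q}$. The procedure has *load* at most $\lambda$ if, on every run and for every entry $x$, the weights of the blocks containing $x$ sum to at most $\lambda$ over all rounds.

All our upper bounds rest on the following comparison.

**Lemma 6.** Consider a block procedure of load at most $\lambda$.

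(a) If $T$ is random with finitely many values, then $H(T\mid T_{\Omega_\lambda})\le H(T\mid\text{transcript})$.

(b) If $T$ and a space $K$ of tensors are fixed and $A$ is the revealed set, then $\mathbb E\dim K_{\Omega_\lambda}\le\mathbb E\dim K_A$.

(c) In (a), suppose that the procedure either identifies $T$ or announces failure, and that it fails with probability at most $\eta$ for each value of $T$. Then $H(T\mid T_{\Omega_\lambda})\le\eta H(T)$.

*Proof.* Let $u(A)$ be $H(T\mid T_A)$ or $\dim K_A$. In both cases the decrement $u(A)-u(A\cup\{x\})$ is nonnegative and nonincreasing in $A$.

Let $Q=\{x_1,\dots,x_m\}$ and $Q^j=\{x_1,\dots,x_j\}$. Let $Q_p$ contain each element of $Q$ independently with probability $p$. Adding the elements of $Q_p$ in order gives
$$u(A)-u(A\cup Q_p)\ge\sum_{j:\,x_j\in Q_p}\big(u(A\cup Q^{j-1})-u(A\cup Q^j)\big).$$
Taking expectations,
$$\mathbb E\,u(A\cup Q_p)\le(1-p)\,u(A)+p\,u(A\cup Q).\tag{4}$$

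We prove (a) and (b) by induction on the number of rounds, allowing a separate budget $\lambda(x)$ for each entry. With no rounds, the claim is monotonicity.

Otherwise, condition on the outcome of the first round. By induction, we do not increase the expected value of $u$ by replacing the later rounds with an independent sample of intensities $\lambda(x)-\sum_{Q\ni x}\lambda_Q$, where the $\lambda_Q$ are the first-round weights. These intensities do not depend on the outcome. Now remove the conditioning and use (4) to replace the first-round blocks, one at a time, by independent samples of their entries. The resulting sample has intensities $\lambda(x)$.

For (c), let $\pi$ be the law of $T$. Predict $T$ by a point mass after success and by $\pi$ after failure. Gibbs' inequality gives
$$H(T\mid\text{transcript})\le\mathbb E\big[\mathbf 1_{\rm fail}\log(1/\pi(T))\big]\le\eta H(T).\qquad∎$$

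### B. From Entropy to a Decoder

Let $T$ be uniform on a finite nonempty set $\mathcal S$. Call $T$ *ambiguous on* $Y$ if another member of $\mathcal S$ agrees with it on $Y$. The posterior law is uniform, so this event has probability at most $H(T\mid T_Y)$. The next lemma passes from this average to each individual tensor.

**Lemma 7.** Suppose that, for every finite nonempty $\mathcal S\subseteq\mathcal C$, a uniform member is ambiguous on $\Omega_\lambda$ with probability at most $\epsilon$. Then $\mathcal C$ is $\epsilon$-recoverable at intensity $\lambda$.

*Proof.* If $\mathcal C$ is finite, some member is ambiguous with probability at most $\epsilon$. Put it last, remove it, and repeat. This gives the required order.

In general, the linear orders form a compact subset of $\{0,1\}^{\mathcal C\times\mathcal C}$. For $T\in\mathcal C$ and finite $\mathcal S$, require that with probability at least $1-\epsilon$ no member of $\mathcal S$ preceding $T$ agrees with it on the sample. This is a closed condition. By the finite case, any finitely many such conditions can be met, so one order meets them all. There are only finitely many possible samples, so any violation of Definition 2 would be witnessed by a finite $\mathcal S$. ∎

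Over an infinite field, $H(T)$ has no bound. We control it with side information. For a set $A$, let $Z_A$ be a blank symbol if $A$ isolates $T$, and let $Z_A=T$ otherwise. Let $\theta_A$ be the probability of the second case, and let $h$ be the binary entropy function.

**Lemma 8.** For $A\subseteq Y$,
$$\Pr(T\text{ is ambiguous on }Y)\le2\theta_A+H(T\mid T_Y,Z_A),\tag{5}$$
$$0\le H(T\mid T_Y,Z_Y)-H(T\mid T_Y,Z_A)\le h(\theta_A)+\theta_AD\log d.\tag{6}$$

*Proof.* Partition $\mathcal S$ by agreement on $Y$. The members not isolated by $A$ have mass $\theta_A$. The isolated members sharing a part with another isolated member have mass at most $H(T\mid T_Y,Z_A)$. Each remaining ambiguous member is the only isolated one in its part, and can be charged to a nonisolated member of that part. This proves (5).

The variable $Z_Y$ is a function of $Z_A$, so the difference in (6) equals $H(Z_A\mid T_Y,Z_Y)$. Specifying whether $Z_A$ is blank costs at most $h(\theta_A)$. If it is not blank, Lemma 2 leaves at most $d^D$ possibilities for it. ∎

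**Lemma 9.** Suppose that $\Omega_\lambda$ isolates each $T\in\mathcal C$ with probability at least $1-\epsilon_1$. Suppose also that $H(T\mid T_{\Omega_\lambda})\le\epsilon_2$ whenever $T$ is uniform on a list in $\mathcal C$. Then $\mathcal C$ is $(2\epsilon_1+\epsilon_2)$-recoverable at intensity $2\lambda$.

*Proof.* Let $A$ and $A'$ be independent samples of intensity $\lambda$. Given $T_A$ and $Z_A$, the tensor is either known or uniform on a list. Apply (5) with $Y=A\cup A'$, and then Lemma 7. ∎

### C. TT Approach

We first turn Lemma 4 into a block procedure.

**Lemma 10.** Let $\nu>0$ and $\eta=dre^{-\nu k}$, and consider tensors with $k(T)\ge k$. A sample $\Omega$ of intensity $d\nu$ satisfies $H(T\mid T_\Omega)\le\eta H(T)$ for every finitely supported law on them. For each such $T$ and every $K\subseteq W$, it satisfies $\mathbb E\dim K_\Omega\le\eta\dim K$.

*Proof.* In round $i=1,\dots,d$, the procedure knows $L_{i-1}$. Let $P$ be the law given by Fact 1 for this space. For each $y\in[n]^{d-i}$, give the block $A\times[n]\times\{y\}$ the weight $\nu k(L_{i-1})P(A)$. This adds at most $\nu$ to the load.

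A column of $T_{(i)}$ is determined as soon as one of its blocks is revealed. The indices of these columns form a sample of intensity $\nu k(L_{i-1})$. The procedure announces failure if the columns have rank less than $r_i$, that is, if their indices do not fix $R_i$. By Fact 2, this has probability at most $re^{-\nu k}$.

If no round fails, Lemma 4 shows that the procedure identifies $T$ and that the revealed set fixes $W$. Apply Lemma 6. ∎

We can now answer Problem (i).

**Theorem 1.** Let the field and the TT rank be arbitrary, and let $0<\epsilon<1$.

(a) The class of all $T\in\mathcal C(\lambda)$ with $k(T)\ge k$ is $\epsilon$-recoverable at intensity
$$2d\lambda+\frac{2d}{k}\ln\frac{9d^4r^5}{\epsilon}.$$
In particular, all of $\mathcal C(\lambda)$ is $\epsilon$-recoverable at intensity $O(d\log(dr/\epsilon))\,\lambda$.

(b) If $d\le3$ and $t\ge4$ is an integer, then $\mathcal C(\lambda)$ is $36n^{3-t}$-recoverable at intensity $6t\lambda$.

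*Proof.* (a) Give every fiber of every mode the weight $\lambda$. This has load $d\lambda$. By (2), the revealed positions fix all the $S_i$ except with probability $d/n$. Let $\Omega'$ have intensity $d\lambda$. Lemmas 3 and 6 give
$$\mathbb E\dim W_{\Omega'}\le dr^4+\frac dnD\le3d^3r^4 .$$

Now let $T$ be uniform on a list. One bit specifies whether the revealed positions fix all the $S_i$. If they do, the transcript determines all the $E_i$. Lemmas 2 and 6 give
$$H(T\mid T_{\Omega'})\le1+dr^4\log d+\frac dnD\log d\le3d^3r^4 .$$

Add an independent sample of intensity $d\nu$, where $\nu=k^{-1}\ln(9d^4r^5/\epsilon)$. Apply Lemma 10 to $K=W_{\Omega'}$ and to the conditional law of $T$ given $T_{\Omega'}$. Both displayed quantities drop to at most $\epsilon/3$. Lemma 9 gives the first claim. For the second, Lemma 5 allows $k=1/(2\lambda)$.

(b) Give every fiber the weight $t\lambda$. The load is at most $3t\lambda$. Except with probability $3n^{-t}$, the revealed positions fix all the $S_i$. In that case the mode-1 fibers span $E_1=L_1$ and, if $d=3$, the mode-3 fibers span $E_3=R_2$. Hence $W_2$ is known, and the mode-2 fibers determine $T\in W_2$. Since the ranks are given, the procedure can tell whether these steps have succeeded.

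On success, Lemma 3 shows that any $z\in W$ vanishing on the revealed set lies in $W_2$, and is therefore zero. By Lemma 6, the hypotheses of Lemma 9 hold at intensity $3t\lambda$ with
$$\epsilon_1=3n^{-t}D,\qquad\epsilon_2=3n^{-t}D\log3 .$$
Finally $r\le n$, so $D\le3n^3$. ∎

**Remark 1.** By Lemma 1, $\mathcal C(\lambda)$ contains every tensor that is finitely completable over $\overline{\mathbb F}$ with probability at least $1/2$ at intensity $\lambda$. So for $d\le3$, one decoder recovers all such tensors at intensity $24\lambda$, each with probability at least $1-36/n$. In particular, it recovers the tensor of Proposition 1 from $O(n^2\log n)$ entries.

**Corollary 1.** Consider the real tensors for which the orthogonal projectors onto $L_i$ and $R_i$ have diagonal entries at most $\mu r/n^i$ and $\mu r/n^{d-i}$, respectively. This class is $\epsilon$-recoverable from an expected number $O(d\mu^2r^2n\log(dnr/\epsilon))$ of entries.

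*Proof.* If $Z\subseteq U$, taking the trace of the projector onto $Z$ shows that $\dim Z$ is at most $|\operatorname{supp}Z|$ times the largest diagonal entry of the projector onto $U$. Hence $k(T)\ge n^{d-1}/(\mu r)^2$. Apply Lemma 5 and Theorem 1(a). ∎

## V. Sharp Conditions for Recoverability

In this section $n\to\infty$ and $\delta\in(0,1)$ is fixed.

### A. Bounded Rank

Theorem 1 pays the linear threshold once for each mode. An adaptive procedure pays it only once in total, because it can leave a mode as soon as that mode is finished.

**Theorem 2.** Fix $d$ and the TT rank. Uniformly over all tensors,
$$\lambda^*(T)=(1+o(1))\frac{\ln n}{w(T)}.$$

(a) At intensity $(1-\delta)(\ln n)/w(T)$, the completions of $T$ contain a line with probability $1-o(1)$.

(b) Let $\Sigma\subseteq\mathbb F$ satisfy $\log|\Sigma|\le n^{o(1)}$, and let $w=w(n)\ge1$. The class of all tensors with entries in $\Sigma$ and $w(T)\ge w$ is $o(1)$-recoverable at intensity $(1+\delta)(\ln n)/w$.

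*Proof.* The formula for $\lambda^*$ follows from Lemma 5 and Fact 3. For (a), take a vector of support size $w(T)$ in some $S_i$. Each of the $n$ mode-$i$ slices misses its support independently with probability $n^{-1+\delta}$. So $W_i$ is fixed with probability $o(1)$.

For (b), let $T$ be uniform on a subset of the class and put $\lambda_0=(\ln n)/w$. Given the spaces $E_i$, the tensor is determined by its entries on a product of minimal sets fixing them. This leaves at most $|\Sigma|^{r^{2d}}$ possibilities. Each $E_i$ is spanned by at most $r^2$ fibers of $T$. So the logarithm of the size of the class is $O(n\log|\Sigma|)$.

Give the procedure the dimensions of the $E_i$, which costs $O(1)$ bits. It treats the modes in order. In mode $i$, it repeats rounds that give each mode-$i$ fiber the weight $\delta\lambda_0/(2d)$, until the revealed fibers span a space of dimension $\dim E_i$. It announces failure if another round would take the load above $(1+\delta/2)\lambda_0$.

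By Lemma 3 and the argument of Fact 3, the total load needed is stochastically dominated by a sum of $dr^2$ independent exponential variables of rate $w$, plus $\delta\lambda_0/2$ for rounding. The failure probability is therefore at most
$$\Pr(\operatorname{Poisson}(\ln n)<dr^2)=n^{-1+o(1)} .$$
Apply Lemma 6(a) conditionally on the dimensions. A sample $\Omega'$ of intensity $(1+\delta/2)\lambda_0$ satisfies
$$H(T\mid T_{\Omega'})\le O(1)+r^{2d}\log|\Sigma|+n^{-1+o(1)}\,O(n\log|\Sigma|)\le n^{o(1)} .$$

Now apply Lemma 10 with $k=w/r^2$ and $d\nu=\delta\lambda_0/2$. This multiplies the entropy by at most $dr\,n^{-\delta/(2dr^2)}$, so it becomes $o(1)$. Lemma 7 finishes the proof. ∎

### B. Growing Rank

Let $r_1=\dots=r_{d-1}=r\le n$. A tensor is *in general position* if, in every unfolding, any $r$ rows are independent and any $r$ columns are independent. This is an open condition on the cores. Over a large enough field it holds for
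$$T(x)=\sum_{j=0}^{r-1}\big(t_{1,x_1}\cdots t_{d,x_d}\big)^j,$$
where the $t_{i,x}$ are chosen so that the partial products on each side of each unfolding are distinct.

Lemma 9 would lose a factor of two here. We avoid this by scattering the blocks in small portions, so that the unchanged part of the sample isolates $T$ at every step.

**Theorem 3.** Suppose that $r=o(n)$ and $r/\log(dn)\to\infty$, where $d$ may depend on $n$. Over any field, the class of all tensors in general position is $o(1)$-recoverable from an expected number of entries at most
$$(1+\delta)\big(D-(d-1)r^2\big).$$

*Proof.* Fix a positive integer $J$ and put $c=1+1/J$. Consider the following one-round procedure.

- For $i<d$ and each $y\in[n]^{d-i}$, divide the weight $cr/n^{d-i}$ equally among the blocks $A\times[n]\times\{y\}$ with $A\subseteq[n]^{i-1}$ and $|A|=r_{i-1}$.
- Give each mode-$d$ fiber the weight $cr/n^{d-1}$.

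Its load is $cD/n^d$. Call the outcome successful if, for each $i<d$, blocks with at least $r$ different values of $y$ are revealed, and at least $r$ mode-$d$ fibers are revealed. Each of these $d$ counts is binomial with mean $(c-o(1))r$. The failure probability is therefore
$$\eta\le de^{-\Omega(r)}=(dn)^{-\omega(1)}.$$

On success, general position and Lemma 4 determine $L_1,\dots,L_{d-1}$ in turn. They also force any $z\in W$ vanishing on the revealed set into $L_{d-1}\otimes\mathbb F^n$. The $r$ mode-$d$ fibers fix this space. So the revealed set both determines and isolates every member of the class.

Let $B_1,\dots,B_{J+1}$ be the revealed sets of independent copies of this procedure with all weights divided by $J$. Let $O_1,\dots,O_{J+1}$ be independent samples of intensity $cD/(Jn^d)$. Define
$$Y_j=\bigcup_{a\le j}O_a\cup\bigcup_{a>j}B_a,\qquad A_j=\bigcup_{a<j}O_a\cup\bigcup_{a>j}B_a .$$
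Then $Y_{j-1}=A_j\cup B_j$ and $Y_j=A_j\cup O_j$ for $1\le j\le J+1$.

The set $A_j$ has $J$ portions, and $J$ block portions make up the original procedure. Apply Lemma 6(b) conditionally on the block portions of $A_j$. It gives $\mathbb E\dim W_{A_j}\le D\eta$ for every member of the class.

Let $T$ be uniform on a finite subset of the class. Then $\mathbb E\theta_{A_j}\le D\eta$. Put
$$F_j=H(T\mid T_{Y_j},Z_{Y_j}),\qquad \xi=h(D\eta)+D^2\eta\log d=o(1).$$
Use (6) and the concavity of $h$, then Lemma 6(a) conditionally on $T_{A_j}$ and $Z_{A_j}$, and then (6) again:
$$F_j\le H(T\mid T_{A_j\cup O_j},Z_{A_j})+\xi\le H(T\mid T_{A_j\cup B_j},Z_{A_j})+\xi\le F_{j-1}+\xi .$$

Except with probability $\eta$, the set $Y_0$ determines every member of the class. Lemma 2 therefore gives $F_0\le\eta D\log d$, and hence $F_{J+1}=o(1)$.

The set $Y_{J+1}$ is a sample of intensity $c^2D/n^d$, and it contains $A_{J+1}$. By (5) with $A=Y=Y_{J+1}$, the probability of ambiguity is $o(1)$. Apply Lemma 7. Since $(d-1)r^2=o(D)$, a sufficiently large $J$ gives the stated bound. ∎

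**Remark 2.** The leading constant cannot be lowered over large finite fields. Fix $n,d,r$ and let $q\to\infty$. Then $(1-o(1))q^D$ choices of cores over $\mathbb F_q$ give tensors in general position. Each tensor arises at most $q^{(d-1)r^2}$ times, since its cores are determined by bases of $L_1,\dots,L_{d-1}$. A set of $m$ entries takes at most $q^m$ values. So when $m<D-(d-1)r^2$, any decoder recovers only a vanishing fraction of the class.

**Remark 3.** In the setting of Theorem 3 we have $w(T)=(1-o(1))n^{d-1}$, so Fact 3 gives $\lambda^*(T)\le(1+o(1))r^2/n^{d-1}$. By Remark 2, recovery over a large finite field needs at least $(1-o(1))(d-2)$ times this intensity. A factor of order $d$ in Theorem 1(a) is therefore necessary.

## VI. Numerical Comparisons

We evaluate the bounds at the size used in [1], namely $d=7$, $n=10^3$ and $\epsilon=10^{-3}$. We take all ranks equal to $10$, so $D=520{,}000$.

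Run the procedure of Theorem 3 with $c=5$. Each binomial count has mean $m\ge48.7$, and the Chernoff bound gives
$$\eta\le7e^{-m}(em/9)^9<1.7\times10^{-10}.$$
Lemmas 6 and 9 then give error at most $(2+\log7)D\eta<10^{-3}$ from at most $10D$ expected entries.

| Quantity | Number of entries |
|---|---|
| Bound of [1] for unique completability of a generic tensor | $1.17\times10^9$ |
| Recovery of every tensor in general position, over any field | $5.2\times10^6$ |
| Dimension of the TT manifold | $519{,}400$ |

The first two rows concern different guarantees. The first is uniqueness among all completions of almost every tensor, and the second is Definition 2.

## VII. Conclusions

The number of random entries needed to recover an arbitrary tensor is governed by the linear problem of finding one core from the others. This holds up to an absolute constant for $d\le3$ and up to a factor independent of $n$ in general. It holds with the exact constant at bounded rank and order for entries of $n^{o(1)}$ bits. At growing rank, general position alone reduces the sample complexity to the dimension of the model. Unique completability can require polynomially more.

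Our decoders are not efficient. They use exhaustive search for finite classes and a compactness argument for infinite ones. We also do not know whether the factor $\log(dr)$ in Theorem 1(a), or the restriction on the entries in Theorem 2(b), can be removed.
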